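\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\err}{\operatorname{err}}

\title{Optimality of convexification for the\\ reweighted Kikuchi approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a reweighted Kikuchi approximation can be computed in polynomial time when its objective is not concave. Replacing the entropy by its least concave majorant locates the optimum up to the largest difference between the two functions. For every region graph, weight vector and alphabet, we prove that improving this guarantee by any constant factor is NP-hard on models assembled from copies of the region graph. In the Bethe case with $q$ states, the difference equals $\log q$ times the largest violation of the concavity inequalities of Loh and Wibisono. For $q\ge3$, the same threshold holds on graph covers of large girth with bounded potentials. In particular, the threshold for approximating the ordinary Bethe partition function on regular graphs of degree at least three is the factor $q^{|E|-|V|}$. For binary variables on covers, we obtain a fraction $2-\sqrt2$ of the threshold unconditionally, and all of it under the Unique Games Conjecture. Finally, we find the exact threshold for reweighted plaquette approximations on the square lattice. In each setting, concavity is necessary for efficient global optimization unless $\mathrm P=\mathrm{NP}$.
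\end{abstract}

\section{Introduction}

The Bethe and Kikuchi approximations replace the log partition function of a graphical model by the value of an optimization problem over locally consistent marginals~\cite{Kik51,YedEtal05}. The objective is a linear term plus a weighted sum of local entropies. When this sum is concave, the problem can be solved in polynomial time, and much work has gone into identifying weights with this property~\cite{HesEtal03,PakAna05,WaiEtal05,Hes06,WatFuk09}. Loh and Wibisono~\cite{LohWib14} gave linear inequalities on the weights that imply concavity on any region graph, and showed that they are also necessary in the Bethe case. In their simulations, multiple local optima appear soon after the inequalities fail.

The classical weights violate these inequalities on most graphs of interest, and there are two common responses. One is to keep the objective and search for a stationary point, by message passing or by a double-loop method~\cite{Yui02,HesEtal03}. Shin~\cite{Shi14} showed that approximate stationary points of the Bethe objective can be found efficiently for sparse binary models. The other is to \emph{convexify}, that is, to move to nearby weights for which the objective is concave~\cite{MesEtal09,HazSha10}. Global guarantees for the original objective are known for special potentials, such as attractive binary pairwise models~\cite{WelJeb14}, permanents~\cite{Von13} and weak interactions~\cite{LeiEtal24}. These results leave open whether some other algorithm could optimize a nonconcave Kikuchi objective for all potentials, at least when the weights are close to the concave region. Hardness results for the true partition function~\cite{Sly10,SlySun14} do not answer this question. At low temperature, for instance, the Kikuchi problem approaches a linear program.

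In this paper, we show that convexification is the best possible algorithm in the worst case. We measure the failure of concavity by the largest distance between the entropy and its least concave majorant, which we call the \emph{concavity gap}. Maximizing the majorant determines the Kikuchi optimum up to this gap. Our first theorem states that, for any weighted region graph, achieving a smaller error per copy is NP-hard on models assembled from copies of it.

We then evaluate the threshold in two standard families. In the Bethe case, the gap is $\log q$ times the largest violation of the Loh--Wibisono inequalities, and hardness holds already on graph covers. Thus their polytope of concavity is exactly the region of tractability, and the amount by which a weight vector violates it governs the best achievable error. On $d$-regular graphs with uniform edge weight $\rho$, the problem becomes hard precisely when $\rho$ exceeds $2/d$. For the plaquette approximation on the square lattice, we obtain an explicit threshold for every alphabet. We know of no earlier result that identifies the threshold of approximability for the Bethe or Kikuchi problem, even with the classical weights.

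Our proofs use several earlier ideas. The concavity gap is the measure of nonconvexity of Aubin and Ekeland~\cite{AubEke76}. Encoding linear equations in a local polytope is due to Pr\r{u}\v{s}a and Werner~\cite{PruWer15}, and two-prover games were applied to nonconvex programming in~\cite{FeiLov92,BelRog95}. Large gadgets joined through a few terminals appear in the work of Sly~\cite{Sly10}. To get the exact constant, we hash the answers of a two-prover game so that almost every gadget is forced to the point where the entropy is farthest from concave. We also arrange for the gadgets to fill almost the entire region graph.

Section~\ref{SecBackground} fixes notation and defines the computational problem. Section~\ref{SecMain} states the main results, and Section~\ref{SecReduction} describes the reduction that they share. The remaining proofs are in the Appendix.

\section{Background and problem setup}
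\label{SecBackground}

\subsection{Reweighted Kikuchi approximation}

A \emph{region graph} $(V,R)$ consists of a finite set $V$ of variables and a family $R$ of nonempty subsets that cover $V$. Each variable takes values in $\X=\{0,\dots,q-1\}$, where $q\ge2$. The polytope $\Delta_R^K$ of \emph{pseudomarginals} consists of all families $\tau=(\tau_r)_{r\in R}$ such that $\tau_r$ is a distribution on $\X^r$, and $\tau_t$ is a marginal of $\tau_r$ whenever $t\subseteq r$. Given weights $\rho\in\R^R$ and log potentials $\theta_r\colon\X^r\to\R$, set
\[
H(\tau;\rho)=\sum_{r\in R}\rho_rH(\tau_r),\qquad
B(\theta;\rho)=\max_{\tau\in\Delta_R^K}\big\{\langle\theta,\tau\rangle+H(\tau;\rho)\big\},
\]
where $H(\tau_r)$ is the Shannon entropy in nats. By Theorem~1 of~\cite{LohWib14}, the function $H(\cdot\,;\rho)$ is concave if
\begin{equation}\label{EqnLW}
\sum_{r\in\mathcal U}\rho_r\ge0\qquad\text{for every upward closed family }\mathcal U\subseteq R.
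\end{equation}

We define the \emph{concavity gap} by
\begin{equation}\label{EqnGap}
\Gamma(\rho)=\sup\Big\{\frac1L\sum_{l=1}^LH(\tau^l;\rho)-H\Big(\frac1L\sum_{l=1}^L\tau^l;\rho\Big)\colon L\ge1,\ \tau^1,\dots,\tau^L\in\Delta_R^K\Big\}.
\end{equation}
By continuity, $\Gamma(\rho)$ is the supremum of $H^\sharp-H$, where $H^\sharp$ is the least concave majorant of $H(\cdot\,;\rho)$. It vanishes exactly when the entropy is concave. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

\subsection{Computational problem}

An instance consists of a region graph, rational weights, and rational tables $\theta_r$. An algorithm has \emph{width} $W$ if it returns an interval of length at most $W$ that contains $B(\theta;\rho)$. Equivalently, it gives an upper bound on the Kikuchi partition function $e^{B(\theta;\rho)}$ that is tight within the factor $e^W$. We say that a width is NP-hard if a polynomial-time algorithm with that width would imply $\mathrm P=\mathrm{NP}$. Hardness holds \emph{with bounded potentials} if all entries of $\theta$ may be bounded by a constant independent of the instance.

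Our hardness results also apply to algorithms that return pseudomarginals. Indeed, a point whose objective value is guaranteed to be within $W$ of the optimum yields an interval of length arbitrarily close to $W$.

If the entropy is concave, the ellipsoid method~\cite{GLS88} attains any width $\eta>0$ in time polynomial in the input size and $\log(1/\eta)$. (One first shrinks the polytope slightly toward the uniform pseudomarginal, which makes the objective Lipschitz.)

\section{Main results and consequences}
\label{SecMain}

A single region graph over a fixed alphabet gives a problem of bounded dimension, so we must specify how instances grow. We consider three possibilities in turn.

\subsection{General region graphs}
\label{SecGeneral}

An \emph{$m$-fold assembly} of a weighted region graph consists of $m$ disjoint copies of it, together with any further regions of weight zero on the same variables. The further regions let the copies interact. The entropy remains the sum of the entropies of the copies.

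\begin{theorem}\label{ThmGeneral}
Fix a region graph, rational weights $\rho$, and an alphabet size $q\ge2$.
\begin{itemize}
\item[(a)] For every $W>\Gamma(\rho)$, width $Wm$ is attainable in polynomial time on $m$-fold assemblies.
\item[(b)] For every $0\le W<\Gamma(\rho)$, width $Wm$ is NP-hard on $m$-fold assemblies, even with bounded potentials and regions of bounded size.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{AppGeneral}. There is no restriction on the number of layers or the signs of the weights. In the next two subsections, we compute the gap explicitly and prove hardness without adding any regions.

\subsection{The Bethe case}
\label{SecBethe}

In the Bethe case, $R$ consists of the singletons and a family $F$ of \emph{factors}, each of size at least two and none containing another. For $U\subseteq V$, let $N(U)$ be the set of factors that meet $U$. Define the \emph{excess}
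\begin{equation}\label{EqnExcess}
\delta(\rho)=\max_{U\subseteq V}\Big\{-\sum_{s\in U}\rho_s-\sum_{\alpha\in N(U)}\rho_\alpha\Big\}\ \ge 0 .
\end{equation}
For nonnegative factor weights, Loh and Wibisono proved that the entropy is concave if and only if $\delta(\rho)=0$. The following quantitative version is proved in Appendix~\ref{AppGap}.

\begin{theorem}\label{ThmGap}
In the Bethe case with $\rho_\alpha\ge0$ for all $\alpha\in F$, we have $\Gamma(\rho)=\delta(\rho)\log q$. Width $\delta(\rho)\log q+\eta$ is attainable in time polynomial in the input size and $\log(1/\eta)$, using one maximum flow and one concave reweighted Bethe problem.
\end{theorem}

To form an \emph{$m$-cover}, take a set $\Omega$ of $m$ sheets and a permutation $\phi_{s\alpha}$ of $\Omega$ for every pair $s\in\alpha$. The cover has variables $V\times\Omega$ and factors
\[
(\alpha,\omega)=\{(s,\phi_{s\alpha}(\omega))\colon s\in\alpha\},\qquad \alpha\in F,\ \omega\in\Omega .
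\]
It inherits its weights from the base, while its potentials are arbitrary. It need not be connected. By its girth we mean the girth of its variable--factor incidence graph. Uniform weights, weights determined by degrees, and the ordinary Bethe weights are all preserved by taking covers. We show in Appendix~\ref{AppGap} that an $m$-cover has excess $m\delta(\rho)$.

The polytope of concavity in~\cite{LohWib14} is the set of weights with $\delta(\rho)=0$ among those satisfying
\begin{equation}\label{EqnNormal}
\rho_\alpha\in[0,1]\quad(\alpha\in F),\qquad \rho_s=1-\sum_{\alpha\ni s}\rho_\alpha\quad(s\in V).
\end{equation}
Our next theorem, proved in Appendix~\ref{AppCoverHard}, applies to every such rational weight vector outside the polytope.

\begin{theorem}\label{ThmCover}
Fix a Bethe region graph with rational weights satisfying~\eqref{EqnNormal} and $\delta(\rho)>0$. Consider the problem of attaining width $c\,m\,\delta(\rho)\log q$ on its $m$-covers of girth at least any prescribed constant.
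\begin{itemize}
\item[(a)] If $q\ge3$, the problem is NP-hard for every $c<1$, even with bounded potentials.
\item[(b)] If $q=2$, the problem is NP-hard for every $c<2-\sqrt2$, and for every $c<1$ if the Unique Games Conjecture holds. For some $c>0$, it is NP-hard with bounded potentials.
\end{itemize}
\end{theorem}

\begin{corollary}\label{CorRegular}
Fix $d\ge3$ and a rational $\rho\ge0$. For pairwise models on $d$-regular graphs with $n$ vertices, edge weight $\rho$ and vertex weight $1-d\rho$, let
\[
W^*=\Big(\frac{d\rho}{2}-1\Big)_+\,n\log q .
\]
Width $W^*+\eta$ is attainable in polynomial time. If $\rho>2/d$, then width $cW^*$ is NP-hard for the values of $c$, and under the conditions, given in Theorem~\ref{ThmCover}.
\end{corollary}

For the ordinary Bethe approximation, $\rho=1$ and $e^{W^*}=q^{|E|-|V|}$, where $E$ is the edge set. Suppose $q\ge3$ and $\mathrm P\ne\mathrm{NP}$. Then no polynomial-time method, including any damped or double-loop version of the sum product algorithm, can always come within a factor $q^{0.99(|E|-|V|)}$ of the Bethe partition function.

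\subsection{The plaquette approximation}
\label{SecPlaquette}

We next consider a family with three layers, in which the region graph is determined by its size. Let $V$ be the $\ell\times\ell$ toroidal grid, with $\ell\ge4$ and $n=\ell^2$. The regions are the sites, the edges and the unit squares (plaquettes), with weights $\rho_0$, $\rho_1$ and $\rho_2$, respectively. Set
\[
\beta=\rho_2+2\rho_1,\qquad\gamma=\rho_2+2\rho_1+\rho_0,\qquad\kappa=(\beta_-+\gamma_-)\log q .
\]

\begin{theorem}\label{ThmPlaquette}
Fix $q\ge2$ and rational weights with $\rho_2\ge0$. Width $\kappa n+\eta$ is attainable in polynomial time, and width $Wn$ is NP-hard for every $0\le W<\kappa$. Moreover, $\kappa=0$ if and only if condition~\eqref{EqnLW} holds.
\end{theorem}

The proof is in Appendix~\ref{AppPlaquette}. It uses potentials on plaquettes whose magnitude is polynomial in $n$. Kikuchi's square approximation has $(\rho_0,\rho_1,\rho_2)=(1,-1,1)$, so its threshold is the factor $q^n$.

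\section{Reduction from additive systems}
\label{SecReduction}

An \emph{additive system} has unknowns $z_a\in[0,1]$ and equations of the forms
\[
z_a=0,\qquad z_a=1,\qquad z_a+z_b=z_c .
\]
In the last form, $a,b,c$ are distinct, and no two equations use the same triple. For an assignment $z$, let $\viol(z)$ be the sum of the absolute residuals of the equations. A solution of any one equation is the mean of a random Boolean solution. For the last form, take $(1,0,1)$, $(0,1,1)$ and $(0,0,0)$ with probabilities $z_a$, $z_b$ and $1-z_c$.

Fix a compact convex set $P\subseteq[0,1]^D$, a continuous function $g\colon P\to\R$, and rational points $p_1,\dots,p_L\in P$. Write
\[
\bar p=\frac1L\sum_lp_l,\qquad \bar g=\frac1L\sum_lg(p_l),\qquad J=\bar g-g(\bar p).
\]
The next lemma, proved in Appendix~\ref{AppSystem}, converts the whole Jensen gap $J$ into a computational gap.

\begin{lemma}\label{LemSystem}
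For every $\epsilon>0$, there are an integer $C$ and a polynomial-time map from 3CNF formulas to additive systems with the following properties. The system has $N$ disjoint $D$-tuples of unknowns $z^1,\dots,z^N$, called outputs. It has at most $CN$ unknowns, each occurring in at most $C$ equations. Furthermore:
\begin{itemize}
\item[(i)] If the formula is satisfiable, some solution has all outputs in $P$ and $\sum_jg(z^j)=N\bar g$.
\item[(ii)] Otherwise, every assignment with all outputs in $P$ satisfies
\[
\sum_jg(z^j)\le N\big(g(\bar p)+\epsilon\big)+C\viol(z).
\]
\end{itemize}
\end{lemma}

We embed such a system in a region graph by means of \emph{rules}. A rule is a condition on the configuration of a single region. Let $\err(\tau)$ be the sum, over all rules, of the probability under $\tau$ that the rule is broken. A weighted region graph with rules \emph{realizes} the system, with integer parameters $M$ and $C_1$, if the following two conditions hold.
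\begin{itemize}
\item[(C)] For every solution $z$ with outputs in $P$, there is a pseudomarginal $\tau$ with
\[
\err(\tau)=0,\qquad H(\tau;\rho)\ge M\Big(\sum_jg(z^j)-\epsilon N\Big).
\]
\item[(S)] For every pseudomarginal $\tau$, there is an assignment $z$ with outputs in $P$ such that
\[
\viol(z)\le C_1\err(\tau),\qquad H(\tau;\rho)\le M\Big(\sum_jg(z^j)+\epsilon N+C_1\err(\tau)\Big).
\]
\end{itemize}

\begin{lemma}\label{LemRealize}
Suppose realizations of the systems in Lemma~\ref{LemSystem} can be constructed in polynomial time. Then width $WMN$ is NP-hard on these region graphs for every $W<J-3\epsilon$. The potentials are bounded if $M$, $C_1$ and the number of rules per region are bounded.
\end{lemma}

\begin{proof}
Let $\theta_r(x_r)$ be $-MC_1(C+1)$ times the number of rules of $r$ broken by $x_r$. Then $\langle\theta,\tau\rangle=-MC_1(C+1)\err(\tau)$. For a satisfiable formula, (i) and (C) give $B(\theta;\rho)\ge MN(\bar g-\epsilon)$. For an unsatisfiable formula, (ii) and (S) give $B(\theta;\rho)\le MN(g(\bar p)+2\epsilon)$. An interval of length $WMN$ distinguishes these cases.
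\end{proof}

In each of our constructions, an output controls a large block of the region graph with entropy about $Mg(z^j)$. The part that enforces the equations is too small for its entropy to matter.

\section{Discussion}

We have shown that the distance of a Kikuchi entropy from concavity determines how well the associated variational problem can be approximated. For covers of Bethe region graphs and for plaquette approximations, the inequalities of~\cite{LohWib14} mark the exact boundary between polynomial-time solvability and NP-hardness.

These results concern the value $B(\theta;\rho)$, and they do not bound its distance from the true log partition function. Two questions about $B(\theta;\rho)$ also remain. For binary variables on covers, we obtain the sharp constant only under the Unique Games Conjecture. In addition, our hard covers consist of large pieces joined by few edges. On expanders or complete graphs, a small excess cannot be divided among many disjoint sets of variables, and it would be interesting to know whether tractability then extends beyond the polytope of concavity.

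\appendix

\section{Proofs for Section~\ref{SecGeneral}}
\label{AppGeneral}

Distances between distributions are in total variation unless stated otherwise. Entropy on a fixed finite set is bounded and uniformly continuous. Hence, for every $\epsilon'>0$ there is a constant $C'$ such that
\begin{equation}\label{EqnCont}
|H(p)-H(p')|\le\epsilon'+C'\|p-p'\|_{\mathrm{TV}} .
\end{equation}

\subsection{Proof of Theorem~\ref{ThmGeneral}(a)}

We may assume that $W$ is rational. The convex hull of the graph of $H(\cdot\,;\rho)$ is compact. So $H^\sharp$ is upper semicontinuous, and it is the infimum of its affine majorants. Consequently, for each $\tau\in\Delta_R^K$, some affine function exceeds $H$ everywhere on $\Delta_R^K$ and is smaller than $H+W$ near $\tau$. Both properties survive a small perturbation that makes the coefficients rational. By compactness, the minimum $\bar H$ of finitely many such functions satisfies $H\le\bar H\le H+W$ on $\Delta_R^K$. This function does not depend on the instance.

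A pseudomarginal of an assembly restricts to an element of $\Delta_R^K$ on each copy. Replacing $H$ by $\bar H$ on every copy gives a linear program whose value lies between $B(\theta;\rho)$ and $B(\theta;\rho)+Wm$. \qed

\subsection{Proof of Theorem~\ref{ThmGeneral}(b)}

Take $P=\Delta_R^K$ and $g=H(\cdot\,;\rho)$. The coordinates of $P$ are indexed by pairs $(r,y)$ with $r\in R$ and $y\in\X^r$. Rational points are dense in $P$, so by~\eqref{EqnGap} we can choose $p_1,\dots,p_L$ with $J>W$. Fix $\epsilon$ with $J-3\epsilon>W$, and consider a system from Lemma~\ref{LemSystem}.

For each output $j$, take $M$ copies of the region graph, and let $r^{j,k}$ be the region $r$ in the $k$th copy. For each unknown $a$, take one auxiliary copy and mark a variable $s_a$ in it. Put $b_a=\mathbf 1\{x_{s_a}=1\}$. There are $m\le(M+C)N$ copies in all. Add the singletons $\{s_a\}$ with weight zero if they are absent. Impose the following rules, again adding any missing region with weight zero.
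\begin{enumerate}
\item For each equation, on the region formed by its marked variables: the bits $b_a$ satisfy the equation.
\item If $a$ is coordinate $(r,y)$ of output $j$, on the region $r^{j,1}\cup\{s_a\}$: $b_a=1$ exactly when $r^{j,1}$ has configuration $y$.
\item For all $j$, $r$ and $k<M$, on the region $r^{j,k}\cup r^{j,k+1}$: the two halves have the same configuration.
\end{enumerate}

To verify (C), give every copy belonging to output $j$ the pseudomarginal $z^j$. In the auxiliary copy of $a$, let $x_{s_a}$ be Bernoulli$(z_a)$ and set the other variables to $0$. On the three kinds of regions above, use respectively a random Boolean solution with the right mean, the law of $(X,\mathbf 1\{X=y\})$, and the law of $(X,X)$, where $X\sim z^j_r$. These distributions are locally consistent and break no rule. The entropy is $M\sum_jg(z^j)+O(CN)$, which suffices when $M$ is a large constant.

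To verify (S), let $z^j$ be the restriction of $\tau$ to the first copy of output $j$. For the remaining unknowns, let $z_a=\tau_{s_a}(1)$. At the point $(\tau_{s_a}(1))_a$, the residual of an equation is at most twice the probability that its rule is broken. For an output unknown, $|z_a-\tau_{s_a}(1)|$ is at most the probability that its rule of type~2 is broken. Thus $\viol(z)\le(C+2)\err(\tau)$.

Let $\err_j$ be the contribution to $\err(\tau)$ of the type~3 rules of output $j$. The marginal on $r^{j,k}$ is within $\err_j$ of $z^j_r$. By~\eqref{EqnCont}, each copy of output $j$ therefore has entropy at most $g(z^j)+\epsilon/2+O(\err_j)$. The auxiliary copies contribute $O(CN)$, which is at most $\epsilon MN/2$ for large $M$. This proves (S) with constant $M$ and $C_1$.

Finally, choose $M$ so large that $W(M+C)<(J-3\epsilon)M$, and apply Lemma~\ref{LemRealize}. \qed

\section{Proofs for Section~\ref{SecBethe}}

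Throughout this appendix, we write $\delta=\delta(\rho)$.

\subsection{Proof of Theorem~\ref{ThmGap}}
\label{AppGap}

The upper bound is a deficiency version of the allocation argument in~\cite{HesEtal03,PakAna05,LohWib14}. Join a source to each $s\in V$ with capacity $(\rho_s)_-$. Join $s$ to each $\alpha\ni s$ with infinite capacity, and join $\alpha$ to a sink with capacity $\rho_\alpha$. Let $f_{s\alpha}$ be a maximum flow, and let $u_s=(\rho_s)_--\sum_\alpha f_{s\alpha}\ge0$. By the max-flow min-cut theorem,
\[
\sum_su_s=\max_{U\subseteq V}\Big\{\sum_{s\in U}(\rho_s)_--\sum_{\alpha\in N(U)}\rho_\alpha\Big\}=\delta .
\]
The last equality holds because variables with $\rho_s\ge0$ may be removed from $U$, both here and in~\eqref{EqnExcess}. Now set
\begin{align*}
H^+(\tau)&=H(\tau;\rho)+\sum_su_sH(\tau_s)\\
&=\sum_{\alpha}\sum_{s\in\alpha}f_{s\alpha}\big(H(\tau_\alpha)-H(\tau_s)\big)+\sum_\alpha\Big(\rho_\alpha-\sum_{s\in\alpha}f_{s\alpha}\Big)H(\tau_\alpha)+\sum_s(\rho_s)_+H(\tau_s).
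\end{align*}
This is a nonnegative combination of entropies and conditional entropies, so it is concave. Moreover, $H\le H^+\le H+\delta\log q$. Hence $\Gamma(\rho)\le\delta\log q$, and maximizing $\langle\theta,\tau\rangle+H^+(\tau)$ gives the stated width.

For the lower bound, let $U$ attain the maximum in~\eqref{EqnExcess}. For $y\in\X$, let $\tau^y$ be the point mass on the configuration that equals $y$ on $U$ and $0$ elsewhere. Each $\tau^y$ has entropy zero. Their average has entropy $\log q$ on every region meeting $U$, and zero on the others. Its weighted entropy is thus $-\delta\log q$, so $\Gamma(\rho)\ge\delta\log q$. \qed

\medskip
On an $m$-cover, lifting the flow shows that the excess is at most $m\delta$. Lifting $U$ shows that it is at least $m\delta$.

\subsection{Simulating a network by a cover}

A \emph{network} is a simple graph with some nodes declared \emph{heavy}. A \emph{state} $\sigma$ assigns a distribution $\sigma_v$ on $\X$ to each node. Each edge $uv$ carries one constraint, of the form $\sigma_u(A)=\sigma_v(A')$ or $\sigma_u(A)\le\sigma_v(A')$, where $A,A'\subseteq\X$. Let $\viol(\sigma)$ be the sum of the amounts by which the constraints fail.

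\begin{lemma}\label{LemCover}
Fix $q$, a number $\epsilon>0$, and a Bethe region graph whose weights satisfy~\eqref{EqnNormal} and $\delta>0$. There are positive numbers $\delta_1,\dots,\delta_I$ with sum $\delta$, and an integer $C_2\ge1$, with the following property.

Take any network with $n_0$ nodes, of which $N\ge1$ are heavy, and with degrees bounded by an integer $d_0\ge1$. For any integer $M\ge C_2d_0n_0/N$, one can construct in time polynomial in $n_0$ and $M$ an $m$-cover with $m\le(1+\epsilon)MN$, with at most two rules per region, and with marked variables $s_{i,v}$. The states $\sigma^1,\dots,\sigma^I$ defined by $\sigma^i_v=\tau_{s_{i,v}}$ satisfy:
\begin{itemize}
\item[(i)] $\sum_i\viol(\sigma^i)\le d_0\err(\tau)$ for every $\tau$;
\item[(ii)] $\big|H(\tau;\rho)+M\sum_i\delta_i\sum_{v\ \mathrm{heavy}}H(\sigma^i_v)\big|\le\epsilon MN+C_2M\err(\tau)$ for every $\tau$;
\item[(iii)] if $\viol(\sigma)=0$, then $\sigma^1=\dots=\sigma^I=\sigma$ for some $\tau$ with $\err(\tau)=0$.
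\end{itemize}
\end{lemma}

\begin{proof}
\emph{The base.} Let $U$ attain the maximum in~\eqref{EqnExcess}. Split it into connected components $U_i$, where two variables are adjacent if they share a factor. No factor meets two components, so the expression in~\eqref{EqnExcess} is the sum of its values $\delta_i$ on the $U_i$. By maximality, $\delta_i\ge0$. Remove from $U$ the components with $\delta_i=0$.

Let $G_i$ be the incidence graph between $U_i$ and $N(U_i)$. These graphs are connected and disjoint. By~\eqref{EqnNormal}, the number of edges of $G_i$ minus its number of nodes is
\begin{equation}\label{EqnCycles}
\sum_{\alpha\in N(U_i)}(|\alpha\cap U_i|-1)-|U_i|\ \ge\sum_{\alpha\in N(U_i)}\rho_\alpha(|\alpha\cap U_i|-1)-|U_i|=\delta_i>0 .
\end{equation}
Hence $G_i$ has two edges $e_i=(s_i,\alpha_i)$ and $e_i'$ outside a spanning tree.

\emph{The cover.} Let $M_v=M$ for heavy nodes and $M_v=d_0$ for the others. Note that $M\ge d_0$. The sheets are the pairs $(v,k)$ with $k\in\Z/M_v\Z$, so $m\le MN+d_0n_0$. For each network edge $uv$, reserve one sheet of $u$ and one sheet of $v$, using no sheet twice. To each $e_i$, assign the permutation that swaps the two reserved sheets of every network edge and fixes all other sheets. To each $e_i'$, assign the shift $(v,k)\mapsto(v,k+1)$. To all other incidences, assign the identity.

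The \emph{piece} $(i,v)$ consists of the variables and factors over $G_i$ on the sheets of $v$. It is connected, because each sheet contains a copy of the spanning tree and the lifts of $e_i'$ join consecutive sheets. Its total weight is $-M_v\delta_i$.

Call a lift of $\alpha_i$ on a reserved sheet a \emph{port}. A factor of a piece that is not a port contains only variables of that piece and variables over $V\setminus U$. A port contains, in addition, exactly one variable of another piece. It also contains at least one variable of its own piece, through an edge of the spanning tree. There are at most $Id_0n_0$ ports.

Mark one variable $s_{i,v}$ in each piece, and impose these rules.
\begin{enumerate}
\item Each variable over $V\setminus U$ equals $0$.
\item In each factor of a piece, the variables belonging to that piece are all equal.
\item For each $i$ and each network edge $uv$, consider the corresponding port in piece $(i,u)$. Let $x$ be one of its variables in that piece, and let $x'$ be its variable in piece $(i,v)$. Require $x\in A\Leftrightarrow x'\in A'$ for an equality constraint, and $x\in A\Rightarrow x'\in A'$ for an inequality constraint.
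\end{enumerate}

\emph{Proof of (i).} Let $\err_{i,v}$ be the contribution of the type~2 rules in piece $(i,v)$. Following a simple path in the piece shows that each of its variables has marginal within $\err_{i,v}$ of $\sigma^i_v$. So the constraint on $uv$ fails for $\sigma^i$ by at most $\err_{i,u}+\err_{i,v}$, plus the probability that its type~3 rule is broken. Summing gives (i).

\emph{Proof of (ii).} Implied constants below depend only on the base, its weights and $q$. For a region that is not a port, define its \emph{ideal law} as follows. Variables over $V\setminus U$ are $0$. If the region belongs to piece $(i,v)$, its other variables are all equal, with law $\sigma^i_v$.

The actual marginal differs from the ideal law by at most $2\err_{i,v}$, plus the probabilities that its variables break their type~1 rules. (The first term is absent for regions outside the pieces.) A piece has $O(M)$ regions, and a variable lies in $O(1)$ regions. So these distances sum to $O(M\err(\tau))$.

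An ideal law has entropy $H(\sigma_v^i)$ in piece $(i,v)$, and entropy zero outside the pieces. The ports and the pieces of the nonheavy nodes comprise $O(d_0n_0)$ regions. By~\eqref{EqnCont}, the left side of (ii) is therefore at most
\[
O(\epsilon'm)+O(C'M\err(\tau))+O(d_0n_0).
\]
Since $d_0n_0\le MN/C_2$, choosing $\epsilon'$ small and then $C_2$ large gives both (ii) and $m\le(1+\epsilon)MN$.

\emph{Proof of (iii).} Give every region other than a port its ideal law for $\sigma$. In a port for the edge $uv$, set the variables over $V\setminus U$ to $0$, and make the variables of its own piece equal. Couple their common value with the remaining variable so that the marginals are $\sigma_u$ and $\sigma_v$ and the type~3 condition holds. This is possible because $\sigma$ satisfies the constraint. In the Bethe case, local consistency involves only single-variable marginals, so this defines a pseudomarginal.
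\end{proof}

\subsection{Proofs of Theorem~\ref{ThmCover} and Corollary~\ref{CorRegular}}
\label{AppCoverHard}

Every finite graph has finite covers of arbitrarily large girth, since free groups are residually finite. Replace the base by such a cover. Its own covers have at least the same girth and are covers of the original base, and the excess scales with the number of sheets. We may therefore ignore the girth requirement.

\paragraph{Part (a).}
Let $P$ be the probability simplex on $\X$, let $p_1,\dots,p_q$ be its vertices, and let $g=-\delta H$. Then $J=\delta\log q$. Given a system from Lemma~\ref{LemSystem}, form a network with a node for each unknown, a node for each equation, and a heavy node for each output. Its constraints are as follows.
\begin{itemize}
\item For an equation $t$ of the form $z_a+z_b=z_c$:
\[
\sigma_a(\{1\})=\sigma_t(\{1\}),\qquad\sigma_b(\{1\})=\sigma_t(\{2\}),\qquad\sigma_c(\{1\})=\sigma_t(\{1,2\}).
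\]
This is where we use $q\ge3$.
\item For an equation $t$ of the form $z_a=0$ or $z_a=1$: respectively $\sigma_a(\{1\})=\sigma_t(\emptyset)$ or $\sigma_a(\{1\})=\sigma_t(\X)$.
\item If $a$ is coordinate $y$ of output $j$: $\sigma_a(\{1\})=\sigma_j(\{y\})$.
\end{itemize}
Every solution with outputs in $P$ gives a state with no violation and with $\sigma_j=z^j$. Conversely, given a state, set $z^j=\sigma_j$, and set $z_a=\sigma_a(\{1\})$ for the other unknowns. This assignment satisfies $\viol(z)\le(C+1)\viol(\sigma)$.

The network has bounded degrees and $O(N)$ nodes, so Lemma~\ref{LemCover} applies with a constant $M$. Its parts (ii) and (iii) give (C). For (S), take the assignment obtained from the state $\sigma^i$ that minimizes $\sum_jH(\sigma^i_j)$. Since $\sum_i\delta_i=\delta$, parts (i) and (ii) give (S) with $C_1=\max\{C_2,(C+1)d_0\}$. Choose $\epsilon$ with $c(1+\epsilon)J<J-3\epsilon$, and apply Lemma~\ref{LemRealize}. \qed

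\paragraph{Part (b).}
We reduce directly from the independent set problem. Let $\iota$ be the independence number of a graph on $N$ vertices. It is NP-hard to distinguish $\iota\ge aN$ from $\iota\le bN$ in each of the following settings, where $\zeta>0$ is arbitrarily small:
\begin{itemize}
\item $a=1-1/\sqrt2-\zeta$ and $b=\zeta$, by the 2-to-2 Games Theorem~\cite{KMS17,DKKMS18,KMS23};
\item $a=1/2-\zeta$ and $b=\zeta$, under the Unique Games Conjecture~\cite{KhoReg08};
\item $a=1/3$ and some $b<1/3$, on graphs of bounded degree, by the standard reduction from gap 3SAT with bounded occurrences~\cite{ALMSS98,Fei98}.
\end{itemize}
It suffices to prove hardness for every $c<2(a-b)$, with bounded potentials when the degrees are bounded.

Regard the graph as a network in which every node is heavy and every edge carries the constraint $\sigma_u(\{1\})\le\sigma_v(\{0\})$. Fix a rational $0<\lambda<2\log2$. Let $\psi(t)=\lambda t-h(t)$, where $h$ is the binary entropy. Concavity gives $h(t)\ge2t\log2$ on $[0,1/2]$. So for some $\xi>0$, we have $\psi\le\epsilon$ on $[0,1/2+\xi]$. Also $\psi\le\lambda$ everywhere.

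For any state $\sigma$, the nodes with $\sigma_v(1)>1/2+\xi$ span at most $\viol(\sigma)/(2\xi)$ edges. Deleting one endpoint of each such edge leaves an independent set. Hence
\begin{equation}\label{EqnIS}
\sum_v\psi(\sigma_v(1))\le\lambda\iota+\epsilon N+\frac{\lambda}{2\xi}\viol(\sigma).
\end{equation}

Apply Lemma~\ref{LemCover} with $M=C_2d_0$. All nodes are heavy, so $m=MN$. Choose $\theta$ so that
\[
\langle\theta,\tau\rangle=M\lambda\sum_i\delta_i\sum_v\sigma^i_v(1)-KM\err(\tau),\qquad K=\Big\lceil C_2+\frac{\delta\lambda d_0}{2\xi}\Big\rceil .
\]
Parts (i) and (ii) of the lemma, together with~\eqref{EqnIS}, give $B(\theta;\rho)\le M\delta\lambda\iota+(1+\delta)\epsilon m$. Parts (ii) and (iii), applied to the indicator of a largest independent set, give $B(\theta;\rho)\ge M\delta\lambda\iota-\epsilon m$. The two cases are thus separated by at least $m(\delta\lambda(a-b)-(2+\delta)\epsilon)$. This exceeds $c\,m\,\delta\log2$ when $\lambda$ is close to $2\log2$ and $\epsilon$ is small. If $d_0$ is bounded, so are $M$, $K$ and $\theta$. \qed

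\paragraph{Corollary~\ref{CorRegular}.}
In a $d$-regular graph, the expression in~\eqref{EqnExcess} equals $\rho|E(U)|-|U|$, where $E(U)$ is the set of edges inside $U$. This is at most $(d\rho/2-1)|U|$, with equality for $U=V$. So $\delta=(d\rho/2-1)_+n$, and Theorem~\ref{ThmGap} gives the algorithm.

For hardness, take the complete graph $K_{d+1}$ as the base. Its covers are simple $d$-regular graphs. The assumption $\rho\le1$ was used only in~\eqref{EqnCycles}, to find two edges outside a spanning tree. With $U=V$ and $d\ge3$, these edges exist for every $\rho$. \qed

\section{Proof of Theorem~\ref{ThmPlaquette}}
\label{AppPlaquette}

\paragraph{The algorithm.}
Let $\bar H_0$, $\bar H_1$ and $\bar H_2$ be the average entropies of the sites, edges and plaquettes. Then
\[
H(\tau;\rho)=n\big\{\rho_2(\bar H_2-\bar H_1)+\beta(\bar H_1-\bar H_0)+\gamma\bar H_0\big\}.
\]
The two differences are averages of conditional entropies, so they are concave, as is $\bar H_0$. Both $\bar H_1-\bar H_0$ and $\bar H_0$ lie in $[0,\log q]$. Replacing $\beta,\gamma$ by $\beta_+,\gamma_+$ therefore gives a concave entropy between $H$ and $H+\kappa n$. Maximizing with this entropy gives the stated width.

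Suppose an upward closed family contains fractions $f_0,f_1,f_2$ of the sites, edges and plaquettes. Counting incidences gives $f_0\le f_1\le f_2$, and the weight of the family is $n\{\rho_2(f_2-f_1)+\beta(f_1-f_0)+\gamma f_0\}$. So $\kappa=0$ implies~\eqref{EqnLW}. The families with fractions $(0,1,1)$ and $(1,1,1)$ give the converse.

\paragraph{The Jensen gap.}
Assume $\kappa>0$. Let $P$ be the set of distributions on $\X^2$. For $p\in P$, let $\bar h(p)$ be the average of its two marginal entropies, and put
\[
g(p)=\beta\big(H(p)-\bar h(p)\big)+\gamma\bar h(p).
\]
Choose the points $p_l$ as follows.
\begin{itemize}
\item If $\beta<0$ and $\gamma<0$, take all $q^2$ point masses. Then $\bar g=0$ and $g(\bar p)=(\beta+\gamma)\log q$.
\item If $\beta<0\le\gamma$, take the uniform distributions on $\{(x,x+l \bmod q)\colon x\in\X\}$, for $l\in\X$. Then $\bar g=\gamma\log q$ and $g(\bar p)=(\beta+\gamma)\log q$.
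\item If $\gamma<0\le\beta$, take the $q$ point masses on the diagonal. Then $\bar g=0$ and $g(\bar p)=\gamma\log q$.
\end{itemize}
In every case, $J=\kappa$. Fix $\epsilon$ with $W<\kappa-3\epsilon$, and take a system from Lemma~\ref{LemSystem}.

\paragraph{The layout.}
Let $\ell=wN$ for a large constant $w$, and let $M=n/N$. Reserve a horizontal band of $O(N)$ rows, where the implied constant does not depend on $w$. Divide the remaining rows into $N$ rectangular \emph{blocks} of width $w-1$, separated by single columns. Label the sites of block $j$ with symbols $A_j$ and $B_j$ in a checkerboard pattern.

Say that two sites \emph{touch} if they share a plaquette. In the band, give each unknown $a$ a \emph{wire}: a set of sites labeled $a$ that is connected under touching. The wires are disjoint. They meet at \emph{junctions}, which are plaquettes at mutual distance at least $20$, of three kinds.
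\begin{itemize}
\item At a \emph{crossing}, two wires occupy the two diagonals.
\item At the \emph{gate} of an equation, the wire of each of its unknowns occupies a corner.
\item At the \emph{terminal} for coordinate $y\in\X^2$ of output $j$, the two lower corners lie in block $j$, and the wire of that coordinate occupies an upper corner.
\end{itemize}
Any plaquette that meets two wires, or a wire and a block, must lie within distance $3$ of a junction. It must meet only the wires and block of that junction.

A crossbar layout has these properties. Give each unknown a horizontal track. Give each of its occurrences a vertical track, running from the horizontal track down to a terminal or up to a gate. Space the tracks $100$ apart, and place the vertical tracks of each equation consecutively so that they can be brought together at its gate. Where two tracks cross, let each take one diagonal step through a common plaquette. Leave the top row of the band empty. There are $O(N)$ tracks, so the layout fits when $w$ is large.

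We impose three kinds of rules. In every plaquette, sites with the same label have equal values. At a gate, the bits $\mathbf 1\{x=1\}$ of the wires satisfy the equation. At a terminal, the bit of the wire is $1$ exactly when the values at the corners labeled $(A_j,B_j)$ form the pair $y$.

\paragraph{Verification.}
For a pseudomarginal $\tau$, let $z^j$ be its marginal on a fixed edge of block $j$, with the site labeled $A_j$ listed first. For every other unknown, let $z_a$ be the probability that a fixed site of its wire equals $1$.

Let $\err_j$ be the contribution of the plaquettes inside block $j$. If such a plaquette obeys its rule, its four edges carry the same ordered pair. Following a chain of distinct plaquettes, every edge of the block thus has marginal within $\err_j$ of $z^j$. Consequently, every region of the block has marginal within $2\err_j$ of the law obtained by drawing $(A_j,B_j)$ from $z^j$ and copying the values according to the labels.

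Under that law, the edges and plaquettes have entropy $H(z^j)$, and the two kinds of sites have the two marginal entropies of $z^j$. The weighted sum over the block is $Mg(z^j)+O(M/w)$. The number of regions not contained in a block is $O(N\ell)=O(n/w)$. By~\eqref{EqnCont}, for large $w$,
\begin{equation}\label{EqnGrid}
\Big|H(\tau;\rho)-M\sum_jg(z^j)\Big|\le\epsilon MN+O(M\err(\tau)).
\end{equation}
Following the wires and terminals in the same way, each site of wire $a$ equals $1$ with probability $z_a+O(\err(\tau))$. By the gate rules, each equation then has residual $O(\err(\tau))$. This proves (S) with $C_1=O(N)$.

For (C), let $z$ be a solution with outputs in $P$. In every plaquette, set the unlabeled sites to $0$, and give sites with the same label equal values. If the plaquette meets only wire $a$, use the law Bernoulli$(z_a)$. If it meets only block $j$, use the law $z^j$. If it meets several of these objects, use the following joint law for the nearby junction:
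\begin{itemize}
\item independent bits with the right means at a crossing;
\item a random Boolean solution with the right mean at a gate;
\item $(A_j,B_j)\sim z^j$ and the bit $\mathbf 1\{(A_j,B_j)=y\}$ at a terminal.
\end{itemize}
Each junction law has the prescribed marginal on each of its wires and on its block. If an edge meets two different objects, both plaquettes containing it use the same junction law. The plaquette laws therefore agree on all edges and sites. They define a pseudomarginal with $\err(\tau)=0$ and outputs $z^j$, and~\eqref{EqnGrid} gives (C). Since $MN=n$, Lemma~\ref{LemRealize} completes the proof. \qed

\section{Proof of Lemma~\ref{LemSystem}}
\label{AppSystem}

We use the standard hardness of Label Cover~\cite{ALMSS98,Raz98,Fei98}. For every $\zeta>0$, there is a polynomial-time map from 3CNF formulas to bipartite graphs $(V_1,V_2,E)$, with label sets $\Sigma_1,\Sigma_2$ and maps $\pi_e\colon\Sigma_1\to\Sigma_2$ for $e\in E$. The graph is regular on each side, and the degrees and label sets depend only on $\zeta$. A labeling satisfies the edge $e=uv$ if $\pi_e$ sends the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\zeta$ of the edges.

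Since $g$ is continuous and bounded, there is a constant $C_0>0$ such that
\begin{equation}\label{EqnMod}
g(p)\le g(\bar p)+\epsilon/2+C_0\|p-\bar p\|_1\qquad(p\in P).
\end{equation}
Choose $\zeta$ with $C_0D\sqrt\zeta\le\epsilon/2$. Implied constants below do not depend on the formula.

\paragraph{A linear system.}
Introduce vectors of unknowns $\mu_u\in[0,1]^{\Sigma_1}$ for $u\in V_1$, and $\mu_v\in[0,1]^{\Sigma_2}$ for $v\in V_2$. Introduce an output $z^{v,\chi}$ for every $v\in V_2$ and every map $\chi\colon\Sigma_2\to\{1,\dots,L\}$. Thus $N=|V_2|L^{|\Sigma_2|}$. Require each $\mu_u$ and $\mu_v$ to have coordinate sum $1$, and impose
\[
\pi_e\mu_u=\mu_v\quad(e=uv\in E),\qquad z^{v,\chi}=\sum_{y\in\Sigma_2}\mu_v(y)\,p_{\chi(y)},
\]
where $\pi_e\mu_u$ is the image of $\mu_u$ under $\pi_e$. There are $O(N)$ unknowns. Each equation has boundedly many terms, and each unknown occurs in boundedly many equations.

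If the formula is satisfiable, take point masses on a labeling that satisfies every edge. If $v$ has label $y$, then $z^{v,\chi}=p_{\chi(y)}$. As $\chi$ varies, each index $l$ occurs equally often. This proves (i).

Suppose the formula is unsatisfiable. Take any assignment with outputs in $P$, and let $N\nu$ be the sum of its absolute residuals in this linear system. Each $\mu_u$ or $\mu_v$ can be replaced by a probability vector at $\ell_1$ distance at most its normalization residual. After these replacements, the total residual is $O(N\nu)$.

Draw labels independently from these probability vectors. The edge $e=uv$ is satisfied with probability
\[
\langle\pi_e\mu_u,\mu_v\rangle\ge\|\mu_v\|_2^2-\|\pi_e\mu_u-\mu_v\|_1 .
\]
Averaging over the edges and using regularity gives
\[
\frac1{|V_2|}\sum_{v\in V_2}\|\mu_v\|_2^2\le\zeta+O(\nu).
\]
Now fix $v$ and choose $\chi$ uniformly at random. Each coordinate of $\sum_y\mu_v(y)(p_{\chi(y)}-\bar p)$ is a sum of independent centered variables, with total variance at most $\|\mu_v\|_2^2$. By the Cauchy--Schwarz inequality,
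\[
\frac1N\sum_{v,\chi}\|z^{v,\chi}-\bar p\|_1\le D\sqrt{\zeta+O(\nu)}+O(\nu)\le D\sqrt\zeta+O(\nu).
\]
Together with~\eqref{EqnMod}, this gives
\begin{equation}\label{EqnLinear}
\sum_{v,\chi}g(z^{v,\chi})\le N\big(g(\bar p)+\epsilon\big)+O(N\nu).
\end{equation}

\paragraph{Conversion to additive form.}
All coefficients above belong to a fixed finite set of nonnegative rationals. Clear denominators, and represent the constants $0$ and $1$ by fresh unknowns fixed to those values. Each scalar equation then reads
\[
y_1+\dots+y_k=y'_1+\dots+y'_{k'},
\]
where the terms are unknowns, repetitions are allowed, and $k,k'\le T$ for a constant $T\ge2$.

For each term $y$, introduce unknowns representing $y/T,2y/T,\dots,(T-1)y/T$, linked by successive additions that end in $y$. Also introduce unknowns representing the partial sums of the two sides divided by $T$, and equate the two final sums. An equality $y=y'$ is written as $y+y_0=y'$, with a fresh unknown $y_0$ fixed to $0$. Fresh copies made in this way remove repeated unknowns within an equation, as well as repeated triples.

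Each original equation is thereby replaced by boundedly many additive equations, so the size and occurrence bounds are preserved. Every solution of the linear system extends to the new unknowns with values in $[0,1]$, which preserves (i). Each original equation is a linear combination of its replacements with bounded coefficients. Hence $N\nu=O(\viol(z))$, and~\eqref{EqnLinear} gives (ii). \qed

\end{document}
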